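# A Short Proof of Exact Sparse Recovery With Concave Priors Under the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Trzasko and Manduca gave two restricted isometry conditions under which a sparse signal is the unique global minimizer of a sparsity prior subject to noise-free linear measurements. One covers all concave metric priors and the other covers the ℓ_p priors (0 < p ≤ 1). The proofs known to us decompose the reconstruction error into many sparse pieces. In this paper, we obtain both conditions at full strength from one short argument that needs no such decomposition. The error is paired with a single test vector, and the restricted isometry property is applied once, to one set of columns. The same argument gives larger constants, previously reached through a convex decomposition. In particular, δ_{2S} < 1/√2 suffices for every S-sparse signal and every concave, nondecreasing prior that vanishes only at the origin.**

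*Index Terms*—**Compressive sensing (CS), concave priors, exact recovery, nonconvex optimization, restricted isometry property (RIP).**

## I. INTRODUCTION

MAGNETIC resonance scans can be shortened by acquiring fewer samples and relying on sparsity to supply the missing information [1]. Compressive sensing (CS) usually enforces sparsity through the ℓ_1 norm, but nonconvex priors often succeed with fewer data [2]. In support of their homotopic reconstruction method, Trzasko and Manduca [3] proved that a sparse signal is the unique global minimizer of any concave metric prior, given noise-free measurements with a small restricted isometry constant. They also gave a weaker requirement for the ℓ_p priors.

In this paper, we give a simpler proof of both results. Section II states the recovery conditions and reviews their existing proofs. Section III describes the new argument and compares it with earlier ones, and Section IV evaluates it for particular priors. The complete proof, which uses no result from the CS literature, is in the Appendix.

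## II. THEORY

### A. Compressive Sensing With Concave Priors

Signals are real or complex vectors indexed by a finite set Ω, and the measurement matrix Φ has entries in the same field. For real signals with complex measurements, stack the real and imaginary parts of Φ. We write $v_T$ for the vector equal to $v$ on $T\subseteq\Omega$ and zero elsewhere. A vector is *K-sparse* if it has at most $K$ nonzero entries. The restricted isometry constant $\delta_K$ [4] is the smallest $\delta\ge0$ such that

$$(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2 \tag{1}$$

for all $K$-sparse $v$. It is nondecreasing in $K$.

By a *prior* we mean a concave, nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes at 0 and nowhere else. This includes all the concave metrics of [3]. Given an $S$-sparse signal $f$, consider

$$\min_u\ J(u)=\sum_{x\in\Omega}\rho(|u(x)|)\quad\text{s.t. }\Phi u=\Phi f. \tag{2}$$

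We say that recovery is *exact* if $f$ is the unique global minimizer. Throughout, $S$ and $M$ are integers with $1\le S\le|\Omega|$ and $M\ge S$.

Theorem 1 of [3] asserts exact recovery for every prior when

$$\delta_{2M}<\left(1+\sqrt{2M/S}\right)^{-1}. \tag{3}$$

Theorem 2 of [3] asserts it for $\rho(t)=t^p$, $0<p\le1$, when

$$\delta_{2M}<\left[1+\sqrt{2M/S}\,(S/M)^{1/p}\right]^{-1}. \tag{4}$$

### B. Existing Proofs

Inequality (1) concerns only sparse vectors, whereas the error $h=u-f$ may be dense. There are two established ways to bridge this gap.

The first sorts the tail of $h$, cuts it into blocks, and bounds each block by its predecessor. A restricted orthogonality inequality is then applied block by block. Candès [5] obtained $\delta_{2S}<\sqrt2-1$ for ℓ_1-minimization in this way, and the proof in [3] imports his estimate and adds three lemmas. Alternatively, (3) follows by combining [5] with the theorem of Gribonval and Nielsen [6] that uniform ℓ_1 recovery carries over to concave priors. That route does not give the dependence on $p$ in (4). The abbreviated block argument in textbooks [7], [8] requires $\delta_{2S}<1/3$, which falls short of (3) at $M=S$.

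The second way is due to Cai and Zhang [9]. They prove by induction that a vector with bounded ℓ_1 and ℓ_∞ norms is a convex combination of sparse vectors. They insert this combination into a quadratic identity with two tuned parameters, and obtain the sharp ℓ_1 constant. Song and Xia [10] adapted the method to ℓ_p, and it continues to underlie recent sharp results [11].

### C. A Single Recovery Condition

Let $c>0$ be any number for which

$$S\rho(t)\le M\rho(ct)\quad\text{for all }t\ge0, \tag{5}$$

and put $\kappa=c\sqrt{M/S}$. We show (see Appendix) that recovery is exact whenever

$$\delta_{S+M}<(1+\kappa^2)^{-1/2}. \tag{6}$$

Every prior satisfies (5) with $c=1$, and the ℓ_p prior satisfies it with $c=(S/M)^{1/p}$. For these two choices, (3) and (4) both read $\delta_{2M}<(1+\sqrt2\,\kappa)^{-1}$, which implies (6).

## III. METHODS

### A. One Test Vector

Let $T$ consist of the support of $f$ and the indices where $h$ is large, and set

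$$w=(I-\Phi^*\Phi)h_T .$$

Since $\Phi h=0$, we have $\langle w,h\rangle=\|h_T\|_2^2$. Outside $T$, the prior limits both the height and the total mass of $h$. The inner product can therefore only increase if that mass is moved onto the few indices where $|w|$ is largest. Together with $T$, these indices form one set of size at most $S+M$, on which (1) shows that $w$ is small. The Cauchy–Schwarz inequality finishes the proof.

### B. Relation to Earlier Arguments

The simplification comes from selecting the largest entries of $w$ instead of decomposing $h$. Compared with [3] and [5], there is no block partition, no comparison of successive blocks, and no restricted orthogonality lemma. Compared with [9] and [10], there is no convex decomposition, no quadratic identity, and no tuning of auxiliary parameters. General priors and ℓ_p priors are handled together, without a transfer theorem such as [6].

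Several ingredients are borrowed:

- The first two inequalities in (10) are the usual null space argument [3], [6].
- Enlarging $T$ by the entries above a threshold follows [9] and, for ℓ_p, [10].
- Inequality (12) is an instance of the bathtub principle [12], and is the dual form of the convex hull inclusion in [9].
- Candès and Tao isolate the large entries of a dual vector in [4, Lemma 2.1], as one step of an iterative construction.
- The bound on $\|w_U\|_2$ in Lemma 2 is standard in the analysis of thresholding algorithms [7].

Our contribution is their combination into a one-step proof, which we have not seen elsewhere.

## IV. EXAMPLES

For any prior, (7) below shows that $c=S/M$ satisfies (5). Condition (6) then becomes

$$\delta_{S+M}<\sqrt{M/(S+M)}.$$

This is the ℓ_1 bound of [9], which was already known to extend to concave priors through [6]. At $M=S$, it replaces the constant $\sqrt2-1$ in (3) by $1/\sqrt2$. For ℓ_1, no larger constant works for all $S$ [13].

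For $\rho(t)=t^p$, the choice $c=(S/M)^{1/p}$ gives

$$\delta_{S+M}<\left[1+(S/M)^{2/p-1}\right]^{-1/2},$$

which is the bound of [10]. With $p=1/2$ and $M=3S/2$, the threshold is about 0.878 for $\delta_{5S/2}$, compared with about 0.565 for $\delta_{3S}$ in (4).

For the ℓ_0 prior $\rho(t)=\mathbf 1(t>0)$ and $M=S$, every $c>0$ is admissible. Letting $c\to0$ returns the classical condition $\delta_{2S}<1$ [4].

For priors with finite slope at the origin, such as the Laplace and logarithmic priors of [3], letting $t\to0$ in (5) forces $c\ge S/M$. Our result therefore does not supply the scale-dependent improvement conjectured in [3].

## V. CONCLUSION

Both exact recovery theorems of [3] follow, with better constants, from pairing the reconstruction error with one test vector. As in those theorems, the data are noise-free, the signal is sparse in the canonical basis, and the guarantee concerns global minimizers.

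## APPENDIX
## PROOF OF THE RECOVERY CONDITIONS

Concavity and $\rho(0)=0$ give

$$\rho(\theta t)\ge\theta\rho(t)\qquad(0\le\theta\le1,\ t\ge0). \tag{7}$$

Taking $t=a+b>0$ with $\theta=a/t$ and $\theta=b/t$, and adding, shows that $\rho$ is subadditive. Since $\rho$ is nondecreasing, (7) also gives

$$\rho(s)\ge\frac{\rho(\alpha)}{\alpha}\min\{s,\alpha\}\qquad(s\ge0,\ \alpha>0). \tag{8}$$

Fix $c$ satisfying (5), and fix a set $T_0$ of $S$ indices containing the support of $f$. The first lemma involves only the prior, and the second only the measurements.

*Lemma 1:* Suppose $u\ne f$ and $J(u)\le J(f)$. Let $h=u-f$ and $\alpha=c\,\|h_{T_0}\|_2/\sqrt S$. Then $\alpha>0$ and

$$\sum_{x\notin T_0}\min\{|h(x)|,\alpha\}\le M\alpha. \tag{9}$$

*Proof:* Let $t=\|h_{T_0}\|_2/\sqrt S$, which is at least the mean of $|h|$ over $T_0$. Note that $u=h$ outside $T_0$. Using in turn $J(u)\le J(f)$, subadditivity, Jensen's inequality, and (5),

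$$\sum_{x\notin T_0}\rho(|h(x)|)\le\sum_{x\in T_0}\big[\rho(|f(x)|)-\rho(|u(x)|)\big]\le\sum_{x\in T_0}\rho(|h(x)|)\le S\rho(t)\le M\rho(\alpha). \tag{10}$$

If $\alpha=0$, then $h$ vanishes on $T_0$ and, by (10), outside $T_0$, contrary to $u\ne f$. Hence $\alpha>0$. Apply (8) to each term on the left of (10) and divide by $\rho(\alpha)/\alpha$. ∎

*Lemma 2:* Suppose $\Phi h=0$, and (9) holds with $\alpha=c\,\|h_{T_0}\|_2/\sqrt S>0$. Then $\delta_{S+M}\sqrt{1+\kappa^2}\ge1$.

*Proof:* Let $T=T_0\cup\{x:|h(x)|>\alpha\}$ and $L=M-|T\setminus T_0|$. Each index of $T\setminus T_0$ contributes exactly $\alpha$ to (9). Hence $L\ge0$ and

$$|h(x)|\le\alpha\ \ (x\notin T),\qquad\sum_{x\notin T}|h(x)|\le L\alpha. \tag{11}$$

Put $w=(I-\Phi^*\Phi)h_T$. Let $V$ consist of the $L$ indices outside $T$ at which $|w|$ is largest (all of them, if there are fewer than $L$), and let $U=T\cup V$. Let $\lambda$ be the maximum of $|w|$ outside $U$, with $\lambda=0$ if $U=\Omega$. Then $|w|\ge\lambda$ on $V$, and either $|V|=L$ or $\lambda=0$. So (11) gives

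$$\sum_{x\notin T}|w(x)||h(x)|\le\lambda L\alpha+\alpha\sum_{x\in V}\big(|w(x)|-\lambda\big)=\alpha\sum_{x\in V}|w(x)|. \tag{12}$$

Let $\Phi_U$ be the submatrix of columns indexed by $U$. Since $|U|\le S+M$, (1) places the eigenvalues of the Hermitian matrix $I-\Phi_U^*\Phi_U$ in $[-\delta_{S+M},\delta_{S+M}]$. As $T\subseteq U$, this matrix maps $h_T$ to $w_U$, so $\|w_U\|_2\le\delta_{S+M}\|h_T\|_2$. Also, $|V|\alpha^2\le M\alpha^2\le\kappa^2\|h_T\|_2^2$.

Now $\Phi h=0$, (12), and the Cauchy–Schwarz inequality yield

$$\begin{aligned}
\|h_T\|_2^2=\langle w,h\rangle
&\le\sum_{x\in T}|w(x)||h(x)|+\alpha\sum_{x\in V}|w(x)|\\
&\le\|w_U\|_2\left(\|h_T\|_2^2+|V|\alpha^2\right)^{1/2}\\
&\le\delta_{S+M}\sqrt{1+\kappa^2}\;\|h_T\|_2^2 .
\end{aligned}$$

Finally, $h_T\ne0$ because $\alpha>0$. ∎

*Theorem 1:* Let $\rho$ be a prior, let $c>0$ satisfy (5), and let $\kappa=c\sqrt{M/S}$. If $\delta_{S+M}<(1+\kappa^2)^{-1/2}$, then every $S$-sparse $f$ is the unique global minimizer of (2).

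*Proof:* If a feasible $u\ne f$ had $J(u)\le J(f)$, Lemmas 1 and 2 applied to $h=u-f$ would give $\delta_{S+M}\sqrt{1+\kappa^2}\ge1$, a contradiction. ∎

*Theorem 2 ([3, Theorems 1 and 2]):* Every $S$-sparse $f$ is the unique global minimizer of (2) if either

1. $\rho$ is any prior and (3) holds, or
2. $\rho(t)=t^p$ with $0<p\le1$ and (4) holds.

*Proof:* Take $c=1$ in the first case and $c=(S/M)^{1/p}$ in the second. In each case (5) holds, and since $M\ge S$ the hypothesis gives

$$\delta_{S+M}\le\delta_{2M}<(1+\sqrt2\,\kappa)^{-1}\le(1+\kappa^2)^{-1/2}.$$

Theorem 1 applies. ∎
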